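# Logarithmic Regret without Identification in Nonlinear Minimum Variance Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inputs are not penalized, a linear system can be controlled with polylogarithmic regret even though some of its parameters are never identified. We show that the unidentified part can be an entire nonlinear function. We consider systems whose actuated dynamics are an unknown $\beta$-smooth map of the $n$-dimensional state and the input, with $\beta>2$, under bounded adversarial disturbances and strongly convex state costs. If $\beta>1+n/2$, a deterministic algorithm has regret $O(1+\log N)$, independent of the horizon $T$, against the best stabilizing policy among $N$ candidates. Against a $d$-parameter family, its regret is $O(d\log T)$. In contrast, the cumulative error of predicting such dynamics is polynomial in $T$ for every $\beta$. The threshold $1+n/2$ is sharp. Below it, our regret is $O(T^{1-2(\beta-1)/n})$, which is optimal among deterministic algorithms, and among all algorithms when $\beta\ge 1+n/4$. As a consequence, nonlinear minimum variance control with matched uncertainty admits logarithmic regret without persistent excitation.

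## 1 Introduction

Regret bounds for an unknown system are usually obtained through a model: the learner estimates the dynamics, and its excess cost is bounded by the error of the estimate. Vignola, Zeilinger and Lee (2026) showed that part of this error is irrelevant when the input penalty is singular. In linear minimum variance control (MVC) with $m$ inputs, a learner who knows the range of the input matrix attains $O(\log^2T)$ regret, although $m^2$ parameter directions cannot be seen under optimal feedback. They asked whether this insight extends to nonlinear control, where the logarithmic guarantee of Wang et al. (2025) assumes persistent excitation.

A general nonlinear system presents two obstacles. First, a fixed policy reveals the dynamics only on its own graph, so the invisible directions form an infinite-dimensional space. Second, the visible part is also slow to learn. Regressing a $\beta$-smooth function of $n$ variables incurs cumulative squared error of order $T^{n/(2\beta+n)}$ (Stone, 1982), so a bound by prediction error cannot be logarithmic. We show that neither part has to be learned in order to compete with a given family of controllers. Above an explicit level of smoothness, which we prove necessary, ignorance of the actuated dynamics affects the regret bound only through constants.

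### 1.1 Related Work

**Degenerate costs in linear systems.** Self-tuning regulators (Åström and Wittenmark, 1973) attain logarithmic regret in stochastic minimum-phase problems (Guo, 1995). With a positive definite input penalty, the worst-case rate is $\sqrt T$ (Simchowitz and Foster, 2020; Cassel et al., 2020). Liu (2026a) introduced controller identifiability to separate the two rates, and Vignola et al. (2026) extended it to singular penalties. Liu (2026b) classified the rates of affine LQG families. These results concern finitely many parameters and stochastic noise.

**Unknown nonlinear systems.** Under stochastic noise, $\widetilde O(\sqrt T)$ regret is known for matched uncertainty that is linear in the parameters (Boffi et al., 2021) and, up to information-gain factors, for kernel models (Kakade et al., 2020). Wang et al. (2025) obtain logarithmic regret for parametric models that the optimal policy persistently excites. H. Li (2026) analyzes nonlinearly parametrized self-tuning regulators without excitation, through their prediction error. For adversarial disturbances, Y. Li et al. (2023) compete with $N$ controllers at the rate $\widetilde O(N^{1/3}T^{2/3})$, under weaker structural assumptions than ours. Lin et al. (2024) bound a local regret in terms of model error. We are not aware of an earlier logarithmic bound for a nonparametric class of finite smoothness.

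**Adversarial control and online learning.** In nonstochastic control (Agarwal et al., 2019), strongly convex costs allow polylogarithmic regret on known linear systems (Foster and Simchowitz, 2020; Simchowitz, 2020) and $\widetilde O(\sqrt T)$ regret on unknown ones (Simchowitz, 2020). Xu (2026) competes with policies on a known linear system by tracking their counterfactual trajectories. We also track counterfactual trajectories, but without a model from which to compute them.

Our algorithm uses chained exponential weights (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015) and second-order weights (Koolen and van Erven, 2015). Its fixed-point step resembles defensive forecasting (Vovk et al., 2005), and its warm-up uses large pulses as in Chen and Hazan (2021). Offsetting an entropy term by curvature is standard in online regression (Rakhlin and Sridharan, 2014). The new point is that model error enters the regret *multiplied by the distance between the learner and the policy*. This turns a nonparametric rate into a constant.

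### 1.2 Contributions

- Section 2.2 introduces the complexity measure that governs the cost of an unknown model. It is the squared entropy integral of the model Jacobians along the graph of a policy.
- Section 3.1 bounds the regret by this quantity plus the log-covering number of the policy class. The bound holds for every bounded disturbance sequence and requires no stabilizing controller for the true system.
- Section 3.2 proves that the smoothness threshold $1+n/2$ is sharp and gives matching exponents below it. It also shows that logarithmic regret is lost if the inputs are penalized or the actuated subspace is unknown.
- Section 4 deduces logarithmic regret relative to the optimal cost in stochastic nonlinear MVC, without an excitation condition.

## 2 Problem Setting

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|s\|_p$ for the $\ell^p$ norm of the sequence $(\|s_t\|)_t$. Fix known constants $L\ge2$, $\rho\in(0,1)$ and $\beta>2$, and put $\ell=\lceil\beta\rceil-1$. Unless stated otherwise, the constants $C,c>0$ depend only on these numbers and on the matrices $A,B$ below. They may change from line to line.

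### 2.1 Nonlinear Degenerate Control

**Dynamics and model class.** The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ satisfy
$$
x_{t+1}=Ax_t+Bg(x_t,u_t)+w_t,\qquad x_1=0,\qquad \|w_t\|\le1. \tag{1}
$$
The disturbances are otherwise arbitrary. The learner knows $A$ and $B$ but not $g$. We write $z_t=(x_t,u_t)$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $B$ has full column rank. The map $g$ belongs to the class $\mathcal G_\beta$ of maps $\mathbb R^{n+m}\to\mathbb R^m$ with the following properties.

1. *Smoothness:* $\|\nabla^kg\|\le L$ for $1\le k\le\ell$, and $\|\nabla^\ell g(z)-\nabla^\ell g(z')\|\le L\|z-z'\|^{\beta-\ell}$.
2. *Invertibility:* $\|u-u'\|\le L\|g(x,u)-g(x,u')\|$.
3. *Bounded nonlinearity:* $\sup_z\|g(z)-Gz\|\le L$ for some unknown matrix $G=[F\ \Gamma]$.

The learner is given a set $\mathcal G\subseteq\mathcal G_\beta$ containing $g$, which may be all of $\mathcal G_\beta$.

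Linear feedback and changes of input coordinates can be absorbed into $g$. Knowing $(A,B)$ therefore amounts to knowing $\operatorname{range}(B)$ and the dynamics modulo that subspace, and it is no restriction when $m=n$. Invertibility is the nonlinear form of a lower bound on the singular values of the input matrix. Bounded nonlinearity is used to keep the state bounded, which a Lipschitz bound alone does not allow (Xie and Guo, 2000).

**Costs and policies.** In round $t$, the learner plays $u_t$ and pays $c_t(x_{t+1})$. It then observes $x_{t+1}$ and $\gamma_t=\nabla c_t(x_{t+1})$. It competes with a known class $\Pi$ of state-feedback policies.

**Assumption 2.** Each $c_t$ is differentiable and $(1/L)$-strongly convex, with $\|\nabla c_t(x)\|\le L(1+\|x\|)$. Each $\pi\in\Pi$ is $L$-Lipschitz, with $\|\pi(0)\|\le L$.

MVC is the case $c_t(x)=x^\top Qx$ with $Q\succ0$.

**Regret.** The closed-loop map of $\pi$ is $\Phi(x)=Ax+Bg(x,\pi(x))$. We call $\pi$ *stabilizing* if, for every sequence with $\|w'_t\|\le2$, any two solutions of $y_{t+1}=\Phi(y_t)+w'_t$ satisfy
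$$
\|y_{t+k}-y'_{t+k}\|\le L\rho^k\|y_t-y'_t\|\qquad(k\ge0).
$$
For a linear closed loop, this is the usual exponential bound on matrix powers. The learner is not told which policies are stabilizing.

Let $x^\pi_t$ be the trajectory of (1) under $\pi$ and the same disturbances. The regret is
$$
R_T=\sup_{\pi\in\Pi\text{ stabilizing}}\ \sum_{t=1}^T\bigl(c_t(x_{t+1})-c_t(x^\pi_{t+1})\bigr).
$$

### 2.2 Jacobian Entropy

Let $N_\Pi(\varepsilon)$ be the size of a smallest $\varepsilon$-net of $\Pi$, with centers in $\Pi$, for the distance
$$
\sup_x\frac{\|\pi(x)-\pi'(x)\|}{1+\|x\|}.
$$
We call $\Pi$ a *$d$-parameter class* if it is an $L$-Lipschitz image of $([0,1]^d,\ell^\infty)$ in this distance. In that case $N_\Pi(1/T)\le\lceil LT\rceil^d$.

Let $r$ be the constant from Lemma 11, which bounds the states that occur. For a matrix-valued function $H$, put $\|H\|_{\sup}=\sup_{\|x\|\le r}\|H(x)\|$.

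**Definition.** Let $\mathcal M(\varepsilon)$ be the largest size, over $\pi\in\Pi$, of an $\varepsilon$-separated subset of $\{x\mapsto\nabla g'(x,\pi(x)):g'\in\mathcal G\}$ in $\|\cdot\|_{\sup}$. The *Jacobian entropy* is $\operatorname{Ent}(\varepsilon)=1+\log\mathcal M(\varepsilon)$, and
$$
\mathfrak C_T=\min_{T^{-1/2}\le\varepsilon\le1}\left\{T\varepsilon^2+\Bigl(\int_\varepsilon^1\sqrt{\operatorname{Ent}(s)}\,ds\Bigr)^2\right\}. \tag{2}
$$

If the integral converges at zero, then $\mathfrak C_T$ is bounded in $T$, even when $\mathcal G$ is infinite-dimensional.

**Example.** Consider $x_{t+1}=f(x_t)+b(x_t)u_t+w_t$. Suppose the learner and a policy are in the same state $x$ and their inputs differ by $\Delta$. Their next states differ by $b(x)\Delta$, because both $f$ and the disturbance cancel. An error $\varepsilon$ in $b$ changes this difference by only $\varepsilon|\Delta|$, while strong convexity credits the learner an amount of order $\Delta^2$.

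This suggests that a total deviation $D^2=\sum_t\Delta_t^2$ costs about $\mathcal ED-D^2\le\mathcal E^2/4$, where $\mathcal E$ is the entropy integral. Theorem 1 makes this heuristic rigorous, including the effect of the two trajectories drifting apart.

## 3 Main Results

### 3.1 Regret Upper Bound

#### 3.1.1 Algorithm

Fix a gain $K$ such that $A_K=A+BK$ is Schur stable, and $\kappa\in(0,1)$ such that $\|A_K^j\|\le C\kappa^{4j}$. The algorithm starts with a warm-up of $\tau=m(n+1)$ rounds. It uses constants $M_0,M,r,\varepsilon_0,\eta$, which are fixed in Appendix B and do not depend on $T$, $\mathcal G$ or $\Pi$.

**Gap signals.** A *signal* is a sequence $(s_t)_{\tau<t\le T}$ in $\mathbb R^m$, extended by zero to $t\le\tau$. Define
$$
\Lambda_t(s)=\Bigl\langle\gamma_t,\sum_{j\ge0}A_K^jBs_{t-j}\Bigr\rangle,\qquad
\Lambda(s)=\sum_{t=\tau+1}^T\Lambda_t(s),\qquad
|s|_t=\sum_{j\ge0}\kappa^j\|s_{t-j}\|.
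$$
Let $y_t$ be the trajectory of a policy $\pi$ started from $y_{\tau+1}=x_{\tau+1}$, and put $\zeta_t=(y_t,\pi(y_t))$. The *gap signal* of $\pi$ is
$$
s^\star_t=g(z_t)-g(\zeta_t)-K(x_t-y_t).
$$
It satisfies
$$
x_{t+1}-y_{t+1}=A_K(x_t-y_t)+Bs^\star_t. \tag{3}
$$
The filter in (3) is known and is the same for every model. Put $D^2=1+\sum_{t=\tau+1}^T\|x_{t+1}-y_{t+1}\|^2$. Strong convexity gives
$$
\sum_{t=\tau+1}^T\bigl(c_t(x_{t+1})-c_t(y_{t+1})\bigr)\le\Lambda(s^\star)-\frac{D^2-1}{2L}. \tag{4}
$$
The algorithm maintains many guesses of $s^\star_t$ and chooses the input that makes their weighted average zero.

**Experts.** Let $\mathcal Z\subset\mathbb R^{n+m}$ be the centered ball of radius $(1+L)(1+r)$. It contains $(x,\pi(x))$ whenever $\|x\|\le r$ and $\pi\in\Pi$. Put
$$
\|f\|_*=\sup_{\mathcal Z}\max\{\|\nabla f\|,\|\nabla^2f\|\}.
$$
An *expert* is a pair $i=(\bar\pi,\bar g)$. Here $\bar\pi$ ranges over a smallest $(1/T)$-net of $\Pi$, and $\bar g$ over a maximal $\varepsilon_0$-separated subset of $\mathcal G$ in $\|\cdot\|_*$. Let $I$ be the set of experts.

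The coarse model $\bar g$ has only constant accuracy. Expert $i$ refines it with *corrections* from the set
$$
\mathcal H_i=\bigl\{x\mapsto\nabla(g'-\bar g)(x,\bar\pi(x)):\ g'\in\mathcal G,\ \|g'-\bar g\|_*\le\varepsilon_0\bigr\}.
$$
For a correction $H$, the expert simulates its policy from $y^H_{\tau+1}=x_{\tau+1}$. With $\zeta^H_t=(y^H_t,\bar\pi(y^H_t))$, the simulator is
$$
\begin{aligned}
s^H_t(u)&=\bar g(x_t,u)-\bar g(\zeta^H_t)+H(x_t)\bigl((x_t,u)-\zeta^H_t\bigr)-K(x_t-y^H_t),\\
y^H_{t+1}&=x_{t+1}-A_K(x_t-y^H_t)-Bs^H_t(u_t).
\end{aligned} \tag{5}
$$
We suppress the index $i$, write $s^0$ for the case $H=0$, and omit the argument $u$ when $u=u_t$.

**Links.** Put $\varepsilon_k=2^{-k}\varepsilon_0$, and let $\varepsilon$ attain the minimum in (2). Let $\bar k$ be the largest $k\ge0$ with $\varepsilon_{k+1}\ge\varepsilon$, or zero if there is none.

Set $\mathcal H_{i,0}=\{0\}$. For $1\le k\le\bar k$, let $\mathcal H_{i,k}$ be a maximal $\varepsilon_k$-separated subset of $\mathcal H_i$. Only corrections in these finite sets are simulated. The *links* of level $k$ are
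$$
\mathcal L_{i,k}=\{(H,H')\in\mathcal H_{i,k}\times\mathcal H_{i,k-1}:\|H-H'\|_{\sup}\le3\varepsilon_k\}.
$$
Their learning rate is
$$
\eta_k=\frac{\eta\sqrt{\operatorname{Ent}(\varepsilon_k)}}{\varepsilon_k\,\mathcal E},\qquad\text{where}\quad
\mathcal E=\sum_{k=1}^{\bar k}\varepsilon_k\sqrt{\operatorname{Ent}(\varepsilon_k)}.
$$

Finally, let $\mathcal S=\{[F\ \Gamma]:\|[F\ \Gamma]\|\le L,\ \sigma_{\min}(\Gamma)\ge1/L\}$. Letting $\|z\|\to\infty$ in Assumption 1 shows that $G\in\mathcal S$.

**Algorithm 1 (Balancing counterfactual gaps).** Ties are broken lexicographically.

1. For $t\le\tau$, play $u_t=M_0e_j$ if $t=(j-1)(n+1)+1$, and $u_t=0$ otherwise. Here $e_j$ is the $j$th basis vector.
2. Choose $\hat G\in\mathcal S$ with $\|x_{t+1}-Ax_t-B\hat Gz_t\|\le1+L\|B\|$ for all $t\le\tau$. Define $\alpha_t(u)=\hat G(x_t,u)-Kx_t$.
3. Set $\omega^i_{\tau+1}=1$, and let $q^{i,k}_{\tau+1}$ be uniform on $\mathcal L_{i,k}$.
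4. For $t=\tau+1,\dots,T$:
   - Each expert forms
   $$\bar s^i_t(u)=s^0_t(u)+\sum_{k=1}^{\bar k}\ \sum_{(H,H')\in\mathcal L_{i,k}}q^{i,k}_t(H,H')\bigl(s^H_t(u)-s^{H'}_t(u)\bigr).$$
   Let $\hat s^i_t(u)$ be its projection onto the ball of radius $M$ centered at $\alpha_t(u)$.
   - Play a solution $u_t$ of $\sum_{i\in I}\omega^i_t\hat s^i_t(u)=0$.
   - Observe $x_{t+1}$ and $\gamma_t$, advance the simulators (5), and update
   $$q^{i,k}_{t+1}(H,H')\propto q^{i,k}_t(H,H')\,e^{\eta_k\Lambda_t(s^H-s^{H'})},\qquad
   \omega^i_{t+1}=\omega^i_t\,e^{\eta\Lambda_t(\hat s^i)-\eta^{3/2}|\hat s^i|_t^2}.$$

#### 3.1.2 Regret guarantee

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose $N_\Pi(1/T)<\infty$. Then Algorithm 1 is well defined and keeps all states and inputs bounded by $C$. For every $g\in\mathcal G$ and all disturbances and costs,*
$$
R_T\le C\bigl(\log N_\Pi(1/T)+\mathfrak C_T\bigr).
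$$
*Moreover, even for $\mathcal G=\mathcal G_\beta$,*
$$
\mathfrak C_T\le C\cdot
\begin{cases}
1,&\beta>1+n/2,\\
\log^2(2T),&\beta=1+n/2,\\
T^{1-2(\beta-1)/n},&\beta<1+n/2.
\end{cases}
$$

For $\beta>1+n/2$, the regret is thus $O(1+\log N)$ against $N$ policies and $O(d\log(2T))$ against a $d$-parameter class.

**Proof sketch.** Appendix B contains the full proof. Fix a stabilizing policy $\pi$ and the expert nearest to $(\pi,g)$. By invertibility, $D$ controls the distance between the inputs of the learner and the policy, as well as between their states. Hence two corrections at distance $\varepsilon_k$ generate signals at $\ell^2$ distance $O(\varepsilon_kD)$, rather than $O(\varepsilon_k\sqrt T)$.

Summed over levels, the link weights lose $O(\mathcal E^2/\eta+\eta D^2)$. The expert weights lose $O(\log|I|/\eta+\sqrt\eta D^2)$. The error of the finest correction contributes $O(\varepsilon_0D^2+\varepsilon\sqrt TD)$. For small constants $\varepsilon_0$ and $\eta$, the negative term in (4) absorbs the dependence on $D$.

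**No identification takes place.** After the warm-up, the algorithm injects no exploration. The model need not be identifiable at all, since an adversary can hide any sufficiently small bounded change of $g$ in the disturbances.

**Computation and constants.** Theorem 1 is an information-theoretic result. The algorithm enumerates nets and is not efficient, it uses the horizon, and $C$ can grow rapidly with the dimensions.

### 3.2 Regret Lower Bound

Fix any $1\le m\le n$ and consider
$$
A=0,\qquad B=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad c_t(x)=\|x\|^2,\qquad \Pi=\{x\mapsto\theta e_1:|\theta|\le1\}. \tag{6}
$$

**Theorem 2.** *In problem (6), let $T\ge2$. Every deterministic algorithm satisfies*
$$
\sup_{g\in\mathcal G_\beta,\,w}R_T\ge c\max\bigl\{\log T,\ T^{1-2(\beta-1)/n}\bigr\}.
$$
*Every randomized algorithm satisfies, with disturbances fixed in advance,*
$$
\sup_{g\in\mathcal G_\beta,\,w}\mathbb E[R_T]\ge c\max\Bigl\{\log T,\ \min\bigl\{\sqrt T,\ T^{1-2(\beta-1)/n}\bigr\}\Bigr\}.
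$$

**Proof sketch.** Appendix C contains the full proof. The disturbances steer the state through about $T/2$ cells of width $T^{-1/n}$. Smoothness allows the input gain to be perturbed by $a\asymp T^{-(\beta-1)/n}$ separately in each cell. We correlate these perturbations with the next disturbance, up to a hidden global sign.

A constant input of order $a$ with the correct sign then saves order $Ta^2$. Detecting the sign costs order $a^{-2}$, which is not worthwhile when $a\le cT^{-1/4}$. Against a deterministic learner, the sign can be hidden completely. Correlated perturbations of two nuisance functions are used similarly in semiparametric statistics (Robins et al., 2009).

For every $\beta>2$, Theorems 1 and 2 show that **problem (6) admits polylogarithmic regret if and only if $\beta\ge1+n/2$**. Its minimax regret is $\Theta(\log T)$ above the threshold and $\Theta(T^{1-2(\beta-1)/n})$ for $1+n/4\le\beta<1+n/2$.

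Two gaps remain. At $\beta=1+n/2$, the bounds differ by a factor $\log T$. For $2<\beta<1+n/4$, which requires $n\ge5$, they match only for deterministic algorithms.

The next statement adapts the familiar $\sqrt T$ argument (Simchowitz and Foster, 2020; Cassel et al., 2020) to our setting. It shows that the degenerate cost is essential.

**Proposition 3.** *Add the input penalty $\lambda\|u_t\|^2$ to problem (6), where $\lambda>0$. Then every algorithm has worst-case expected regret at least $c_\lambda\sqrt T$ for some $c_\lambda>0$, even if $g$ is linear.*

For $n=m=\lambda=1$, the penalty is the cost of an additional state equal to the last input. The same instances then describe an MVC problem with two states and an unknown input range. Knowledge of $\operatorname{range}(B)$ therefore cannot be dropped either.

## 4 Minimum Variance Control

Let $c_t(x)=x^\top Qx$ with $Q\succ0$. Let the $w_t$ be i.i.d. and centered, with covariance $\Sigma$ and $\|w_t\|\le1$. Denote by $P_\star$ and $K_\star$ the stabilizing Riccati solution and gain for $(A,B,Q)$ with zero input penalty. These exist under Assumption 1 (Vignola et al., 2026, Appendix A.1).

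The map $u\mapsto g(x,u)$ is injective by invertibility. It is surjective by bounded nonlinearity and Brouwer's theorem. For known $g$, the problem is therefore linear in the variable $g(x,u)$. The optimal average cost is $J_\star=\operatorname{Tr}(P_\star\Sigma)$, and the optimal policy $\pi_g$ is defined by
$$
g(x,\pi_g(x))=K_\star x.
$$
Any admissible change of $g$ that vanishes on the graph of $\pi_g$ is invisible under optimal feedback, and it also leaves $\pi_g$ unchanged. This is a nonlinear form of controller identifiability.

**Corollary 4.** *Suppose one of the following holds.*

*(a) $\beta>1+n/2$, and $\pi_g$ belongs to a known $d$-parameter class.*

*(b) $\mathcal G=\{g_\theta:\theta\in[0,1]^d\}\subseteq\mathcal G_\beta$, where $g_\theta(z)$ and $\nabla g_\theta(z)$ are $L(1+\|z\|)$-Lipschitz in $\theta$ for the $\ell^\infty$ norm.*

*Then Algorithm 1, with suitably enlarged $L$ and $\rho$, achieves*
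$$
\mathbb E\sum_{t=1}^T\bigl(x_{t+1}^\top Qx_{t+1}-J_\star\bigr)\le Cd\log(2T),
$$
*where $C$ also depends on $Q$. In case (b), it is run with $\Pi=\{\pi_{g_\theta}\}$.*

Part (b) answers the question of Vignola et al. (2026) for MVC with matched uncertainty and bounded noise: no excitation condition is needed. In part (a), only the controller is parametric. Their linear corollary is not a special case of ours, since it allows Gaussian noise and unknown unactuated dynamics.

### 4.1 Pendulum Example

Consider a motor-driven pendulum with state $(\phi,\dot\phi)$, discretized by Euler's method with step $\delta$:
$$
A=\begin{bmatrix}1&\delta\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\\delta\end{bmatrix},\qquad
g=a_1\sin\phi-a_2\dot\phi+a_3u+f(\phi,\dot\phi,u).
$$
The known matrices express only the kinematics. The coefficients $a_1,a_2$ and $a_3\ne0$ are unknown, including the sign of $a_3$. The unknown function $f$ collects effects such as smooth friction and motor ripple.

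Suppose $f$ and its first three derivatives are bounded and $|\partial_uf|\le|a_3|/2$. Then $g\in\mathcal G_3$ for large enough $L$, and $3>1+n/2$. Under arbitrary bounded disturbances, the learner's cost exceeds that of the best stabilizing proportional–derivative law in a bounded set of gains by at most $O(\log T)$. No model of $f$ is required.

## 5 Conclusion

When inputs are not penalized and the uncertainty lies in the actuated subspace, competing with a family of controllers is much easier than learning the system. The cost of the unknown model is bounded by a squared entropy integral. This cost is constant when the smoothness exceeds $1+n/2$, and polynomial regret is unavoidable below that level. It remains open to find an efficient algorithm, to determine the randomized rate for $\beta<1+n/4$, and to treat an actuated subspace that varies with the state.

## Appendix A. Technical Lemmas

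We repeatedly use Young's inequality: convolution with a geometrically decaying sequence is bounded on $\ell^1$, $\ell^2$ and $\ell^\infty$.

### A.1 Perturbed Trajectories

**Lemma 5.** *Let $\pi$ be stabilizing and $\|w'_t\|\le2$. Suppose $y_1=y'_1$ and*
$$
y_{t+1}=\Phi(y_t)+w'_t,\qquad y'_{t+1}=\Phi(y'_t)+w'_t+\delta_t.
$$
*Then $\|y'_{t+1}-y_{t+1}\|\le L\sum_{j=0}^{t-1}\rho^j\|\delta_{t-j}\|$. Moreover, $\|y_t\|\le C+L\|y_1\|$.*

**Proof.** Let $y^{(l)}$ be the trajectory that receives only the perturbations $\delta_1,\dots,\delta_l$. The trajectories $y^{(l)}$ and $y^{(l-1)}$ differ by $\delta_l$ at time $l+1$, and afterwards both are driven by $w'$. At time $t+1$, they thus differ by at most $L\rho^{t-l}\|\delta_l\|$. Summing over $l\le t$ proves the first claim.

The zero sequence is a perturbed trajectory with $\delta_t=-\Phi(0)-w'_t$, and $\|\Phi(0)\|\le C$. Hence the trajectory started at zero is bounded by $C$. Stability then gives the second claim. ∎

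### A.2 Exponential Weights with Memory

In the next two lemmas, the $\gamma_t$ are bounded, and $C$ may depend on this bound.

**Lemma 6.** *Let $(\sigma^\lambda)_{\lambda\in\mathcal L}$ be finitely many signals and let $\eta'>0$. Define*
$$
q_t(\lambda)\propto\exp\Bigl(\eta'\sum_{\tau<l<t}\Lambda_l(\sigma^\lambda)\Bigr),\qquad
\bar\sigma_t=\sum_\lambda q_t(\lambda)\sigma^\lambda_t,\qquad
\mu_t=\max_\lambda\|\sigma^\lambda_t\|.
$$
*Then, for every $\lambda$,*
$$
\Lambda(\sigma^\lambda)-\Lambda(\bar\sigma)\le\frac{\log|\mathcal L|}{\eta'}+C\eta'\|\mu\|_2^2.
$$

**Proof.** We have $|\Lambda_t(\sigma^\lambda)|\le\bar\mu_t:=C\sum_j\kappa^j\mu_{t-j}$, and $\|\bar\mu\|_2\le C\|\mu\|_2$. Hoeffding's lemma, applied to the normalizing sums, gives the standard bound
$$
\Lambda(\sigma^\lambda)-\sum_t\sum_{\lambda'}q_t(\lambda')\Lambda_t(\sigma^{\lambda'})\le\frac{\log|\mathcal L|}{\eta'}+\frac{\eta'}2\|\bar\mu\|_2^2.
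$$
Differentiating along the exponential tilt from $q_t$ to $q_{t+1}$ shows that $\sum_\lambda|q_{t+1}(\lambda)-q_t(\lambda)|\le\eta'\bar\mu_t$. Hence
$$
\begin{aligned}
\sum_{\lambda'}q_t(\lambda')\Lambda_t(\sigma^{\lambda'})-\Lambda_t(\bar\sigma)
&=\sum_{1\le j<t-\tau}\Bigl\langle\gamma_t,A_K^jB\sum_{\lambda'}(q_t-q_{t-j})(\lambda')\,\sigma^{\lambda'}_{t-j}\Bigr\rangle\\
&\le C\eta'\sum_{j\ge1}\kappa^j\mu_{t-j}\sum_{l=1}^j\bar\mu_{t-l}.
\end{aligned}
$$
By Cauchy–Schwarz, the sum over $t$ is at most $C\eta'\|\mu\|_2\|\bar\mu\|_2\sum_jj\kappa^j$. ∎

**Lemma 7.** *Let $(\hat s^i)_{i\in I}$ be signals bounded by $2M$, with weights $\omega^i_t$ as in Algorithm 1. Suppose $\sum_i\omega^i_t\hat s^i_t=0$ for all $t$. If $\eta$ is sufficiently small, depending also on $M$, then for every $i$,*
$$
\Lambda(\hat s^i)\le\frac{\log|I|}\eta+C\sqrt\eta\,\|\hat s^i\|_2^2.
$$

**Proof.** Put $\chi^i_t=\eta\Lambda_t(\hat s^i)-\eta^{3/2}|\hat s^i|_t^2$. For $\eta\le1$, we have $|\chi^i_t|\le C\eta|\hat s^i|_t\le C\eta$. Take $\eta$ small enough that $|\chi^i_t|\le\min\{1,\log(1/\kappa)\}$.

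Every signal satisfies $\|s_{t-j}\|\le|s|_{t-j}\le\kappa^{-j}|s|_t$. Using $|e^v-1|\le|v|e^{|v|}$, we obtain, for $0\le j<t-\tau$,
$$
|\omega^i_t-\omega^i_{t-j}|\le\omega^i_t\,\kappa^{-j}\sum_{l=1}^j|\chi^i_{t-l}|\le C\eta\,j\kappa^{-2j}\omega^i_t|\hat s^i|_t.
$$
The balance condition at the times $t-j$ and the bound $\|A_K^j\|\le C\kappa^{4j}$ now give
$$
\sum_i\omega^i_t\Lambda_t(\hat s^i)
=\sum_{j<t-\tau}\Bigl\langle\gamma_t,A_K^jB\sum_i(\omega^i_t-\omega^i_{t-j})\hat s^i_{t-j}\Bigr\rangle
\le C\eta\sum_i\omega^i_t|\hat s^i|_t^2.
$$
Since $e^\chi\le1+\chi+\chi^2$ for $|\chi|\le1$,
$$
\sum_i\omega^i_{t+1}\le\sum_i\omega^i_t\bigl(1+(C\eta^2-\eta^{3/2})|\hat s^i|_t^2\bigr)\le\sum_i\omega^i_t
$$
for small $\eta$. Thus $\omega^i_{T+1}\le|I|$. Take logarithms and use $\sum_t|\hat s^i|_t^2\le C\|\hat s^i\|_2^2$. ∎

### A.3 Entropy along a Graph

**Lemma 8.** *For $0<\varepsilon\le1$, $\operatorname{Ent}(\varepsilon)\le C\varepsilon^{-n/(\beta-1)}$.*

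**Proof.** We apply the argument of Kolmogorov and Tikhomirov (1959) on the graph of a policy $\pi\in\Pi$. For $0<h\le1$, list at most $Ch^{-n}$ grid points $p_1,p_2,\dots$ of $[-r,r]^n$ so that they form an $h$-net and consecutive points are within $h$. The lifted points $\bar p_j=(p_j,\pi(p_j))$ have both properties on the graph, with $(1+L)h$ in place of $h$.

For $g'\in\mathcal G_\beta$, record the integers
$$
\bigl\lfloor\partial^\alpha g'_l(\bar p_j)/h^{\beta-|\alpha|}\bigr\rfloor
$$
for all $j$, all components $l$, and all multi-indices with $1\le|\alpha|\le\ell$.

By Taylor's theorem, the record at $\bar p_j$ determines each $\partial^\alpha g'_l$ up to $Ch^{\beta-|\alpha|}$ within distance $(1+L)h$ of $\bar p_j$. It therefore leaves at most $C$ possibilities for the record at $\bar p_{j+1}$. There are at most $Ch^{-C}$ possibilities at $\bar p_1$, so the total number of records is at most $\exp(Ch^{-n})$.

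Two maps with equal records have Jacobians within $Ch^{\beta-1}$ of each other on the graph. Choose $h=c\,\varepsilon^{1/(\beta-1)}$. ∎

### A.4 Information about a Hidden Sign

The following is a form of Hellinger subadditivity (cf. Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 9.** *A uniform sign $\nu$ selects one of two laws $\mathbb P_\pm$ for a finite real sequence $X$. Let $p^\pm_t$ be the conditional densities given the past, and put $\mathfrak h_t^2=\int\bigl(\sqrt{p^+_t}-\sqrt{p^-_t}\bigr)^2$. Then*
$$
\mathbb E\bigl[\mathbb E[\nu\mid X]^2\bigr]\le4\,\mathbb E\sum_t\mathfrak h_t^2.
$$

**Proof.** Let $p^\pm$ be the joint densities. The left side equals
$$
\int\frac{(p^+-p^-)^2}{2(p^++p^-)}\le2-2\int\sqrt{p^+p^-}.
$$
Under $\mathbb P_+$, put $Y_t=\sqrt{p^-_t(X_t)/p^+_t(X_t)}$. Conditionally on the past, $\mathbb EY_t=1-\mathfrak h_t^2/2$ and $\mathbb E(Y_t-1)^2\le\mathfrak h_t^2$.

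Let $\phi(z)=z-(z-1)^2/2$ on $[0,2]$ and $\phi(z)=3/2$ for $z>2$. This function is nondecreasing, satisfies $\phi(z)\le z$ and $\phi(1)=1$, and has a $1$-Lipschitz derivative. For $z\le2$, Taylor's inequality gives
$$
\mathbb E\phi(zY_t)\ge\phi(z)-z\mathfrak h_t^2\ge\phi(z)-2\mathfrak h_t^2.
$$
Monotonicity extends the last bound to $z>2$. Iterating,
$$
\int\sqrt{p^+p^-}=\mathbb E_+\prod_tY_t\ge1-2\,\mathbb E_+\sum_t\mathfrak h_t^2.
$$
Average this inequality with its counterpart under $\mathbb P_-$. ∎

## Appendix B. Proof of the Regret Upper Bound

We fix $M_0$, $M$ and $r$ in this order, and then $\varepsilon_0$ and $\eta$. A constant $C$ may depend on parameters that have already been fixed, but not on the others.

### B.1 Warm-up and Boundedness

**Lemma 10.** *There is a constant $C_0$, independent of $M_0\ge1$, such that for all $t>\tau$ and any inputs,*
$$
\|g(z_t)-\hat Gz_t\|\le C_0(1+\|z_t\|/M_0).
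$$

**Proof.** The matrix $G$ satisfies the constraints in step 2, so $\hat G$ exists. Since $B$ has full column rank, $\|(G-\hat G)z_t\|\le C$ for $t\le\tau$.

Let $\bar z_t$ be the response of the noiseless linear system $(\bar A,\bar B)=(A+BF,B\Gamma)$ to the warm-up inputs divided by $M_0$. For $t\le\tau$, we have $\|z_t-M_0\bar z_t\|\le C$, and hence $\|(G-\hat G)\bar z_t\|\le C/M_0$.

Let $\mathcal V_j$ be the smallest $\bar A$-invariant subspace containing $\bar Be_1,\dots,\bar Be_j$, with $\mathcal V_0=\{0\}$. Modulo $\mathcal V_{j-1}\times\{0\}$, the vectors $\bar z_t$ in the $j$th block of $n+1$ rounds are
$$
(0,e_j),\quad(\bar Be_j,0),\quad\dots,\quad(\bar A^{n-1}\bar Be_j,0).
$$
By induction on $j$, the vectors $\bar z_1,\dots,\bar z_\tau$ span $\mathcal V\times\mathbb R^m$, where $\mathcal V=\mathcal V_m$. The subspace $\mathcal V$ is the reachable subspace of $(A,B)$, so it does not depend on $G$.

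By compactness of $\mathcal S$, the Gram matrix $\sum_t\bar z_t\bar z_t^\top$ is uniformly positive definite on $\mathcal V\times\mathbb R^m$. Thus $\|(G-\hat G)z\|\le C\|z\|/M_0$ on this subspace.

Finally, stabilizability implies that $A$ induces a stable map on $\mathbb R^n/\mathcal V$, where the inputs have no effect. Hence $\operatorname{dist}(x_t,\mathcal V)\le C$ for all $t$. The claim follows from $\|G-\hat G\|\le2L$ and $\|g(z)-Gz\|\le L$. ∎

**Lemma 11.** *The constants $M_0$, $M$ and $r$ can be chosen so that the following holds for all $\varepsilon_0$ and $\eta$. The equation defining $u_t$ has a solution, and $\|\hat s^i_t\|\le2M$. All $\|z_t\|$, as well as $\|x_{T+1}\|$, are at most $r$. For every stabilizing $\pi$ and all $t>\tau$,*
$$
\|y_t\|\le r-1,\qquad\|s^\star_t-\alpha_t(u_t)\|\le M-1.
$$

**Proof.** The map $u\mapsto\alpha_t(u)$ is an affine bijection. In the variable $\alpha=\alpha_t(u)$, the equation reads
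$$
\alpha=-\frac{\sum_i\omega^i_t(\hat s^i_t(u)-\alpha)}{\sum_i\omega^i_t}.
$$
The right side is continuous and takes values in the ball of radius $M$, so Brouwer's theorem gives a solution. Every solution has $\|\alpha_t(u_t)\|\le M$. Therefore $\|\hat s^i_t\|\le2M$ and $\|z_t\|\le C(\|x_t\|+M)$.

We have $\|x_{\tau+1}\|\le CM_0$ and
$$
x_{t+1}=A_Kx_t+B\alpha_t(u_t)+B\bigl(g(z_t)-\hat Gz_t\bigr)+w_t.
$$
By Lemma 10, the finite number $Z=\max_{\tau<t\le T}\|z_t\|$ satisfies $Z\le C_1(M_0+M)+C_1Z/M_0$, with $C_1$ independent of $M_0$ and $M$. Fix $M_0=\max\{1,2C_1,4C_0C_1\}$. Then
$$
Z\le2C_1(M_0+M),\qquad\|g(z_t)-\hat Gz_t\|\le C+M/2.
$$

By Lemma 5, $\|y_t\|\le C$, with a constant independent of $M$. Consequently,
$$
\|s^\star_t-\alpha_t(u_t)\|=\|g(z_t)-\hat Gz_t-g(\zeta_t)+Ky_t\|\le C+M/2.
$$
Fix $M$ so that the right side is at most $M-1$. Then take $r$ large enough. ∎

In particular, the gradients $\gamma_t$ are bounded, so Lemmas 6 and 7 apply.

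### B.2 Sensitivity of the Simulators

Fix a stabilizing $\pi$. Let $i=(\bar\pi,\bar g)$ be an expert with $\bar\pi$ within $1/T$ of $\pi$ and $\|g-\bar g\|_*\le\varepsilon_0$. All simulators below belong to this expert.

**Lemma 12.** *Let $\varepsilon_0$ be sufficiently small and $T\ge1/\varepsilon_0$. The following bounds hold with $C$ independent of $\varepsilon_0$ and $\eta$.*

*(a) Every simulated correction satisfies $\|s^H-s^\star\|_\infty\le C\varepsilon_0$ and $\|s^H\|_2\le CD$.*

*(b) For $1\le k\le\bar k$, the sequence $\mu^k_t=\max_{(H,H')\in\mathcal L_{i,k}}\|s^H_t-s^{H'}_t\|$ satisfies*
$$
\|\mu^k\|_\infty\le C\varepsilon_k,\qquad\|\mu^k\|_2\le C\varepsilon_kD.
$$

*(c) There are corrections $H_0=0,H_1,\dots,H_{\bar k}$ with $(H_k,H_{k-1})\in\mathcal L_{i,k}$ and*
$$
\|s^{H_{\bar k}}-s^\star\|_1\le C\bigl(\varepsilon_0D^2+\varepsilon_{\bar k}\sqrt T\,D+1\bigr).
$$

**Proof.** *Simulators as perturbed trajectories.* Put $f=g-\bar g$. Substituting (1) into (5) gives
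$$
y^H_{t+1}=\Phi(y^H_t)+w_t+B\delta^H_t,
$$
where
$$
\delta^H_t=\bigl[f(z_t)-f(\zeta^H_t)-H(x_t)(z_t-\zeta^H_t)\bigr]+\bigl[g(\zeta^H_t)-g(y^H_t,\pi(y^H_t))\bigr]. \tag{7}
$$
As long as $\|y^H_t-y_t\|\le1$, both $z_t$ and $\zeta^H_t$ lie in $\mathcal Z$. The second bracket then has norm at most $C/T$. Since $\|f\|_*\le\varepsilon_0$ and $\|H\|_{\sup}\le\varepsilon_0$,
$$
\|\delta^H_t\|\le2\varepsilon_0\|z_t-\zeta^H_t\|+C/T\le C\varepsilon_0. \tag{8}
$$
For small $\varepsilon_0$, Lemma 5 and induction on $t$ show that, at all times,
$$
\|y^H_t-y_t\|\le C\varepsilon_0\le1,\qquad\|B\delta^H_t\|\le1.
$$

Because $B$ has full column rank, (3) and (5) imply
$$
\|s^H_t-s^\star_t\|\le C\bigl(\|y^H_{t+1}-y_{t+1}\|+\|y^H_t-y_t\|\bigr). \tag{9}
$$
The same inequality holds with $(s^{H'},y^{H'})$ in place of $(s^\star,y)$. Inequality (9) proves the first bound in (a).

*Distance to the learner.* We have
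$$
B\bigl(g(z_t)-g(\zeta_t)\bigr)=(x_{t+1}-y_{t+1})-A(x_t-y_t).
$$
Invertibility and the Lipschitz bound on $g$ give
$$
\|u_t-\pi(y_t)\|\le L\|g(z_t)-g(\zeta_t)\|+L^2\|x_t-y_t\|.
$$
Together these yield $\|z-\zeta\|_2\le CD$, with the norm taken over $\tau<t\le T$.

Put $b_t=\max_H\|z_t-\zeta^H_t\|$, where the maximum is over the simulated corrections. Then $\|b\|_\infty\le C$ and
$$
b_t\le\|z_t-\zeta_t\|+(1+L)\max_H\|y^H_t-y_t\|+C/T.
$$
Lemma 5, (8) and Young's inequality give $\|b\|_2\le CD+C\varepsilon_0\|b\|_2$. For small $\varepsilon_0$, it follows that
$$
\|b\|_2\le CD. \tag{10}
$$
Since $\|s^H_t\|\le Cb_t$ by (5), this completes the proof of (a).

*Links.* For $(H,H')\in\mathcal L_{i,k}$, subtract the two copies of (7). The terms $f(z_t)$ cancel, and
$$
\|\delta^H_t-\delta^{H'}_t\|\le3\varepsilon_kb_t+2\varepsilon_0(1+L)\|y^H_t-y^{H'}_t\|+C/T.
$$
Apply Lemma 5 with the disturbances $w_t+B\delta^{H'}_t$, which have norm at most $2$. The sequence $E_t=\max_{\mathcal L_{i,k}}\|y^H_t-y^{H'}_t\|$ then satisfies
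$$
\|E\|_p\le C\varepsilon_k\|b\|_p+C\varepsilon_0\|E\|_p+CT^{1/p-1},\qquad p\in\{2,\infty\}.
$$
Absorb the middle term into the left side. Part (b) follows from (9), (10), $\varepsilon_k\ge T^{-1/2}$ and $D\ge1$.

*The finest correction.* The function $H^\star(x)=\nabla f(x,\bar\pi(x))$ belongs to $\mathcal H_i$. Choose $H_k\in\mathcal H_{i,k}$ within $\varepsilon_k$ of it. Consecutive choices form links.

Take $H=H_{\bar k}$. Since $\bar\pi$ is $L$-Lipschitz, every point of the segment from $\zeta^H_t$ to $z_t$ is within $(2+L)b_t$ of $(x_t,\bar\pi(x_t))$. Also, $\|\nabla^2f\|\le\varepsilon_0$ on the convex set $\mathcal Z$. Integrating $\nabla f$ along the segment in (7) gives
$$
\|\delta^H_t\|\le(2+L)\varepsilon_0b_t^2+\varepsilon_{\bar k}b_t+C/T.
$$
Sum over $t$, using (10) and $\|b\|_1\le\sqrt T\|b\|_2$. Lemma 5 and (9) then prove (c). ∎

### B.3 Proof of Theorem 1

By Lemmas 5 and 11, the trajectories $x_t$, $y_t$ and $x^\pi_t$ stay in a fixed ball, on which the costs are uniformly Lipschitz. Moreover, $\|y_t-x^\pi_t\|\le C\rho^{t-\tau-1}$. The warm-up and the replacement of $x^\pi$ by $y$ therefore contribute at most $C$ to the regret.

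If $T\le\max\{\tau,1/\varepsilon_0\}$, the regret is at most $CT$, which is bounded once $\varepsilon_0$ is fixed. We assume from now on that $T$ is larger.

By Lemma 12(a,b) and $\sum_{k\ge1}\varepsilon_k=\varepsilon_0$,
$$
\|\bar s^i-s^\star\|_\infty\le C\varepsilon_0\le1,\qquad\|\bar s^i\|_2\le CD.
$$
Lemma 11 then shows that the projection is inactive for expert $i$ at the inputs played, so $\hat s^i=\bar s^i$. Lemma 7 gives
$$
\Lambda(\bar s^i)\le\frac{\log|I|}\eta+C\sqrt\eta\,D^2. \tag{11}
$$

Next, write $s^{H_{\bar k}}=s^0+\sum_k(s^{H_k}-s^{H_{k-1}})$ and apply Lemma 6 at each level. Since $\log|\mathcal L_{i,k}|\le2\operatorname{Ent}(\varepsilon_k)$, Lemma 12(b) and the choice of $\eta_k$ give
$$
\Lambda(s^{H_{\bar k}})-\Lambda(\bar s^i)
\le\sum_{k=1}^{\bar k}\Bigl(\frac{2\operatorname{Ent}(\varepsilon_k)}{\eta_k}+C\eta_k\varepsilon_k^2D^2\Bigr)
\le\frac{2\mathcal E^2}\eta+C\eta D^2. \tag{12}
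$$

Combine (4), (11), (12) and Lemma 12(c), using $|\Lambda(s)|\le C\|s\|_1$. The regret against $\pi$ is at most
$$
C+\frac{\log|I|+2\mathcal E^2}\eta+C\varepsilon_{\bar k}\sqrt T\,D+\Bigl(C\varepsilon_0+C\sqrt\eta-\frac1{2L}\Bigr)D^2.
$$
Now fix $\varepsilon_0,\eta\le1$ small enough for all earlier requirements, and so that the coefficient of $D^2$ is at most $-1/(4L)$. Maximizing over $D$ yields
$$
R_T\le C\bigl(1+\log|I|+\mathcal E^2+T\varepsilon_{\bar k}^2\bigr).
$$

Since $\beta>2$, the Arzelà–Ascoli theorem shows that $\mathcal G_\beta$ is totally bounded in $\|\cdot\|_*$. Hence $|I|\le CN_\Pi(1/T)$. The definition of $\bar k$ and the monotonicity of $\operatorname{Ent}$ give
$$
\varepsilon_{\bar k}\le4\varepsilon,\qquad\mathcal E\le2\int_\varepsilon^1\sqrt{\operatorname{Ent}(s)}\,ds.
$$
As $\mathfrak C_T\ge1$, the first claim follows.

For the second claim, put $p=n/(\beta-1)$ and insert Lemma 8 into (2). Take $\varepsilon=T^{-1/2}$ if $p\le2$, and $\varepsilon=T^{-1/p}$ if $p>2$. ∎

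### B.4 Proof of Corollary 4

Invertibility shows that $\pi_g$ is $L(L+\|K_\star\|)$-Lipschitz, that $\|\pi_g(0)\|\le L^2$, and that
$$
\|\pi_g(x)-\pi_{g'}(x)\|\le L\|(g-g')(x,\pi_{g'}(x))\|.
$$
In case (b), $\{\pi_{g_\theta}\}$ is therefore a $d$-parameter class after enlarging $L$. Also $\operatorname{Ent}(\varepsilon)\le Cd\log(2/\varepsilon)$, so $\mathfrak C_T\le Cd$. In both cases, Theorem 1 gives $R_T\le Cd\log(2T)$.

The closed loop of $\pi_g$ is the stable linear map $A_\star=A+BK_\star$, so $\pi_g$ is stabilizing for suitable $L$ and $\rho$. Since $P_\star=Q+A_\star^\top P_\star A_\star$ and $x_1=0$, its expected cost in every round is at most $\operatorname{Tr}(P_\star\Sigma)=J_\star$. Taking expectations completes the proof. ∎

## Appendix C. Proof of the Regret Lower Bounds

We write $e_1$ for the first basis vector of both $\mathbb R^m$ and $\mathbb R^n$. Let $\xi_t$ be i.i.d. with a symmetric density that is supported on $[-1,1]$ and whose square root is Lipschitz on $\mathbb R$. Shifting this density by $b$ produces a squared Hellinger distance of at most $Cb^2$.

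When the distribution of the instance does not depend on the algorithm, we condition on the algorithm's random seed. We may assume that the inputs have finite second moments, since otherwise the expected regret is infinite.

### C.1 Proof of Theorem 2

*The logarithmic term.* This part is classical. Let $g(x,u)=u$, draw $\vartheta$ uniformly from $[-1,1]$, and let $w_t\in\{\pm e_1\}$ be conditionally i.i.d. with mean $\vartheta e_1$. Against $\theta=-\vartheta$, the expected regret in round $t$ is $\mathbb E\|u_t+\vartheta e_1\|^2$. This is at least the Bayes risk $2/(3(t+1))$. Summing gives $c\log T$.

*Construction.* Choose $h=c_0T^{-1/n}\le1/32$ and points $p_1,\dots,p_{\lceil T/2\rceil}$ with $1/2\le\|p_j\|\le3/4$, such that all the points $\pm p_j$ are more than $6h$ apart. This is possible for a small constant $c_0$.

Let $\varphi:\mathbb R^n\to[0,1]$ be smooth, equal to one on the ball of radius $2$, and zero outside the ball of radius $3$. Let $\psi:\mathbb R\to[-2,2]$ be smooth, with $\psi(s)=s$ on $[-1,1]$, $|\psi'|\le1$, and $\psi'$ compactly supported.

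Draw independent uniform signs $\nu,\sigma_j,\varsigma_j$, and define
$$
f(x,u)=ah\,\psi\Bigl(\frac{e_1^\top u}h\Bigr)\sum_j\sigma_j\Bigl[\varphi\Bigl(\frac{x-p_j}h\Bigr)+\varphi\Bigl(\frac{x+p_j}h\Bigr)\Bigr],\qquad
g(x,u)=u+\nu f(x,u)e_1,
$$
$$
w_{2j-1}=\varsigma_jp_j+h\xi_{2j-1}e_1,\qquad w_{2j}=\tfrac18(\sigma_j+\xi_{2j})e_1.
$$
Then $|f(x,u)|\le a\min\{\|u\|,2h\}$, and $f(x,u)=0$ when $\|x\|\le3/8$.

The derivatives of $f$ of order $k\le\ell+1$ are at most $Cah^{1-k}$. Hence there is a constant $c_1\le1$ such that, whenever $a\le c_1h^{\beta-1}$, the map $g$ belongs to $\mathcal G_\beta$ and every constant policy has a $\rho$-Lipschitz closed loop. We assume this bound on $a$, which also gives $a\le h$.

We use two experiments, indexed by $\iota\in\{0,1\}$.

- For $\iota=0$, the learner faces $(g,w)$. This instance does not depend on the algorithm.
- For $\iota=1$, the learner is deterministic. Let $z_t$ be its trajectory under the map $(x,u)\mapsto u$ and the disturbances $w$. The instance consists of $g$ and the disturbances $w_t-\nu f(z_t)e_1$. It produces the same trajectory, which therefore does not depend on $\nu$.

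In both experiments, the disturbances have norm at most one. Put
$$
W=\mathbb E\sum_t\|w_t\|^2,\qquad U=\mathbb E\sum_t\|u_t\|^2.
$$

*Cost of the comparator.* Let $\pi\equiv-\nu\theta_0e_1$ with $\theta_0=a/40$. We claim that
$$
x^\pi_{t+1}=w_t-\Bigl[\nu\bigl(\theta_0+\iota f(z_t)\bigr)+a\theta_0\sigma_{t/2}\mathbf 1\{t\text{ even}\}\Bigr]e_1.
$$
The bracket has absolute value at most $h$. By induction, the state at odd times has norm at most $1/4+h$, so $f$ vanishes there. The state at time $2j$ lies within $2h$ of $\varsigma_jp_j$, so $\nu f=-a\theta_0\sigma_j$ there. This proves the claim.

Average first over $\nu$, and then use $\mathbb E[\sigma_je_1^\top w_{2j}]=1/8$. Since $T\le3\lfloor T/2\rfloor$, we obtain
$$
\begin{aligned}
\mathbb E\sum_t\|x^\pi_{t+1}\|^2
&\le W+\Bigl\lfloor\frac T2\Bigr\rfloor\Bigl(a^2\theta_0^2-\frac{a\theta_0}4\Bigr)+2T\theta_0^2+2\iota a^2U\\
&\le W-\frac{Ta^2}{1600}+2\iota a^2U.
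\end{aligned} \tag{13}
$$

*Deterministic learners.* For $\iota=1$, we have $x_{t+1}=Bu_t+w_t$, where $w_t$ is centered and independent of $u_t$. The learner's expected cost is thus $W+U$. By (13), some realization has regret at least $Ta^2/1600$. Taking $a=c_1h^{\beta-1}$ proves the first claim.

*Randomized learners.* For $\iota=0$, the variable $\xi_t$ is independent of $g(z_t)$, and so is $\varsigma_j$ when $t=2j-1$. Also $\|g(z_t)\|\ge(1-a)\|u_t\|$. Therefore
$$
\mathbb E\sum_t\|x_{t+1}\|^2\ge W+(1-a)^2U+\frac14\mathbb E\sum_{j\le T/2}\sigma_je_1^\top u_{2j}+\frac14\mathbb E\Bigl[\nu\sum_{j\le T/2}\sigma_jf(z_{2j})\Bigr]. \tag{14}
$$

We bound the last two terms with Lemma 9. Given all the signs and the past, only the first coordinate of $x_{t+1}$ is random. Flipping $\nu$ shifts its density by $2|f(z_t)|$ and leaves the other coordinates unchanged.

- In even rounds, the noise has scale $1/8$, so $\mathfrak h_t^2\le Ca^2\|u_t\|^2$.
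- In odd rounds, it has scale $h$, so $\mathfrak h_t^2\le Ca^2\mathbf 1\{\|x_t\|>3/8\}$. This event requires $t\ge3$ and, since $\|w_{t-1}\|\le1/4$, also $\|u_{t-1}\|\ge1/16$.

In both cases, with $u_0=0$,
$$
\mathfrak h_t^2\le Ca^2\bigl(\|u_t\|^2+\|u_{t-1}\|^2\bigr).
$$
The same bound holds for a flip of $\sigma_j$ in rounds $t<2j$. Such a flip has no effect unless $x_t$ is within $3h$ of $\pm p_j$, and these regions are disjoint for different $j$.

Let $\hat\nu$ be the conditional mean of $\nu$ given all states and all other signs. Let $\hat\sigma_j$ be the conditional mean of $\sigma_j$ given $x_1,\dots,x_{2j}$ and all other signs. Lemma 9 yields
$$
\mathbb E\hat\nu^2\le Ca^2U,\qquad\sum_{j\le T/2}\mathbb E\hat\sigma_j^2\le Ca^2U.
$$
By conditioning and Cauchy–Schwarz,
$$
\Bigl|\mathbb E\sum_j\sigma_je_1^\top u_{2j}\Bigr|\le CaU,\qquad
\Bigl|\mathbb E\Bigl[\nu\sum_j\sigma_jf(z_{2j})\Bigr]\Bigr|\le\sqrt{\mathbb E\hat\nu^2}\;a\sqrt{TU}\le Ca^2\sqrt T\,U.
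$$

Take $a=c_2\min\{h^{\beta-1},T^{-1/4}\}$ with $c_2\le c_1$ small enough. Then (14) shows that the learner's expected cost is at least $W$. By (13), its expected regret is at least $Ta^2/1600$, which proves the second claim. ∎

### C.2 Proof of Proposition 3

Put $u^\circ=-1/(4(1+\lambda))$ and $x^\circ=u^\circ+1/4=-\lambda u^\circ$. For a uniform sign $\nu$ and $0<a\le1/2$, let
$$
g(x,u)=u+\nu a(e_1^\top u)e_1,\qquad w_t=\bigl(\tfrac14-\nu au^\circ+\tfrac14\xi_t\bigr)e_1.
$$
Write $u_t=u^\circ e_1+\Delta_t$ and $U=\mathbb E\sum_t\|\Delta_t\|^2$. The first coordinate of $x_{t+1}$ is
$$
x^\circ+\xi_t/4+(1+\nu a)e_1^\top\Delta_t.
$$
Relative to $\Delta_t=0$, the conditional expected cost of round $t$ changes by $2x^\circ\nu a\,e_1^\top\Delta_t$ plus a quadratic term. This term lies between $\|\Delta_t\|^2/4$ and $(3+\lambda)\|\Delta_t\|^2$.

Lemma 9 gives $\mathbb E\hat\nu^2\le Ca^2U$, where $\hat\nu$ is the conditional mean of $\nu$ given all states. The learner's total expected change in cost is thus at least $U/4-Ca^2\sqrt T\,U$, which is nonnegative for $a=cT^{-1/4}$ with $c$ small.

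The constant policy with $\Delta_t=-\nu ax^\circ e_1/(3+\lambda)$ is stabilizing and saves at least $T(ax^\circ)^2/(3+\lambda)=c_\lambda\sqrt T$. ∎
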